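# Randomized Cutting Planes versus the Center of Gravity: Sharp Nonadaptive Sample Sizes and a Hit-and-Run Implementation

Claude

*Autonomous unpublished manuscript*

*Abstract*— **The randomized cutting plane (RCP) method minimizes a linear function over a convex body in $\mathbb R^n$ by drawing $N_k$ uniform points at step $k$ and cutting through the best of them. Dabbene, Shcherbakov and Polyak showed that, with probability at least $1-\epsilon$, it is no slower than the center-of-gravity method when $N_k$ is of order $L+\ln k$, where $L=\ln(1/\epsilon)$. We prove that the sample size may decrease with $k$. If $N_k\ge 4+3L/k$, then with probability at least $1-\epsilon$ the value reached by RCP never exceeds the value reached by the center-of-gravity method on the same problem in the same number of steps. With a suitable start, one point is enough at all but finitely many steps. For $\epsilon\le 1/e$ and sample sizes fixed in advance, the least total number of additional points that gives this guarantee on all bodies is $2nL+\kappa_nL\ln L+O(n+L)$, with an explicit constant $\kappa_n$. A similar formula is obtained for every finite horizon. Finally, for $n\ge2$, the guarantee is extended to a Hit-and-Run variant that needs only a boundary oracle and an initial simplex.**

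## I. INTRODUCTION

Random sampling offers a way to use cutting plane methods without computing centers of gravity. This paper determines how many samples that requires. The problem under study is

$$\min c^\top x\quad\text{subject to}\quad x\in\mathcal X,\tag{1}$$

where $c\ne0$ and $\mathcal X\subset\mathbb R^n$ is a convex body. Throughout, $\epsilon\in(0,1)$ is a probability level, $L\doteq\ln(1/\epsilon)$, and the constants in $O(\cdot)$ are absolute.

Sections II and III recall the deterministic center-of-gravity (DCG) method and the randomized cutting plane (RCP) method. Theorem 1 of Dabbene, Shcherbakov and Polyak [3] states that RCP converges at least as fast as DCG, with probability at least $1-\epsilon$, if it draws

$$N_k\ge 2.2L+1.1+0.505\ln k\tag{2}$$

points at step $k$; see also the journal version [4]. A run of $K$ steps then takes on the order of $K(L+\ln K)$ points. For $N_k\equiv1$, RCP is the pure adaptive search of [11], [15]. Those papers bound the time needed to reach a given accuracy, but do not compare the run with that of DCG on the same body.

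Section IV contains the main results. The proof in [3] requires every single cut to pass below the current center of gravity, and for that event the growth of $N_k$ is unavoidable. We compare the values reached by the two methods, so that a deep cut can pay for later shallow ones. Theorem 1 gives constant and decreasing sample sizes that keep RCP ahead of DCG forever. Theorem 2 finds the minimal total number of points, including its leading constants, over all sample sizes fixed in advance. In particular, for $L\ge1$,

$$K+O\big(\min\{\sqrt{KL},\,nL\}+L\ln(2L)\big)$$

points suffice for $K$ steps. We know of no earlier matching bounds for this problem.

These results assume exact uniform sampling, which Section V replaces by Hit-and-Run (H&R). Random walk implementations of related schemes appear in [2], [12]. The H&R bound in [3] concerns one step and depends on radii that are not controlled during the run. The variant given here covers the infinite run, and its amortized cost per step depends only on $n$.

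## II. THE CENTER OF GRAVITY ALGORITHM

Let $f^*$ and $t_0$ be the minimum and maximum of $c^\top x$ on $\mathcal X$. Put

$$\mathcal X(t)\doteq\{x\in\mathcal X:c^\top x\le t\},\qquad V(t)\doteq\frac{\operatorname{vol}\mathcal X(t)}{\operatorname{vol}\mathcal X}.$$

The function $V$ is continuous and strictly increasing on $[f^*,t_0]$. The DCG method goes back to Levin and Newman. In the form used in [3], it produces the values

$$g_0=t_0,\qquad g_k=c^\top\mathsf{cg}\big(\mathcal X(g_{k-1})\big),$$

where $\mathsf{cg}$ is the center of gravity. They satisfy $g_k-f^*\le(\frac n{n+1})^k(t_0-f^*)$, see [3].

We need a bound in the opposite direction. Define

$$a\doteq n\ln(1+1/n),\qquad\text{so that}\quad\max\{\ln2,\,1-\tfrac1{2n}\}\le a<1.$$

Call $\mathcal X$ a *cone* if it is the convex hull of a point at level $f^*$ and a set at level $t_0$.

*Lemma 1 (Volume left by DCG):* For all $k$, $V(g_k)\ge e^{-ak}$, with equality for cones.

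**Proof.** By Grünbaum's theorem [5], a halfspace containing the center of gravity of a convex body contains at least the fraction $(\frac n{n+1})^n=e^{-a}$ of its volume. On a cone, each step is a homothety of ratio $\frac n{n+1}$. □

## III. THE RANDOMIZED CUTTING PLANE ALGORITHM

In this section and the next we make the same assumption as [3].

*Assumption 1 (Uniform sampling):* Independent uniform points can be drawn from $\mathcal X(t)$ for every $t>f^*$.

**Algorithm 1** RCP Algorithm [3]

**Input:** $\mathcal X$, a deterministic sequence of positive integers $N_k$

1. $k\Leftarrow1$, $f_0\Leftarrow t_0$, so that $\mathcal X(f_0)=\mathcal X$.
2. Draw $N_k$ uniform points in $\mathcal X(f_{k-1})$.
3. Let $f_k$ be the least value of $c^\top x$ among them.
4. $k\Leftarrow k+1$; go to 2.

For $1\le K\le\infty$, the event to be avoided is

$$\mathsf{Behind}_K\doteq\{f_k>g_k\text{ for some }k\le K\}.$$

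Outside $\mathsf{Behind}_\infty$, RCP reaches every accuracy no later than DCG does. Write

$$\xi_k\doteq\ln\frac{V(f_{k-1})}{V(f_k)},\qquad S_k\doteq\xi_1+\dots+\xi_k.$$

The law of such volume ratios is familiar from pure adaptive search [15] and nested sampling [14], and the extremal role of cones from [11].

*Lemma 2 (Reduction to a random walk):* The $\xi_k$ are independent, and

$$\mathbb P\{\xi_k\le u\}=(1-e^{-u})^{N_k},\qquad u>0.\tag{3}$$

Moreover, $f_k>g_k$ implies $S_k<ak$. On a cone these two events coincide.

**Proof.** Given the past, $V(c^\top x)/V(f_{k-1})$ is uniform on $(0,1)$ when $x$ is uniform in $\mathcal X(f_{k-1})$. This gives (3) and independence. The rest follows from $V(f_k)=e^{-S_k}$ and Lemma 1. □

Thus $\xi_k$ is distributed as the maximum of $N_k$ standard exponential variables. By Rényi's representation [13], we may take

$$\xi_k=\sum_{i=1}^{N_k}E_{ki}/i,\tag{4}$$

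where the $E_{ki}$ are independent standard exponentials.

## IV. PROBABILISTIC ANALYSIS OF RCP

### A. Single step analysis

The proof in [3] applies a union bound to the events

$$\mathsf{Worse}_k\doteq\{f_k\ge c^\top\mathsf{cg}(\mathcal X(f_{k-1}))\}.$$

If none of them occurs, then neither does $\mathsf{Behind}_\infty$, because $c^\top\mathsf{cg}(\mathcal X(t))$ is nondecreasing in $t$.

On a cone these events are independent and have probabilities $(1-e^{-a})^{N_k}\ge2^{-N_k}$. So infinitely many of them occur, almost surely, whenever $\sum2^{-N_k}=\infty$. No bounded sequence $N_k$ can therefore be justified in this way.

The series also diverges for the least integers satisfying (2). The calculation in [3] in fact leads to $2.2L+5.2+2.4\ln k$. We shall see that, for $\epsilon\le1/4$, the printed bound (2) nevertheless gives $\mathbb P\{\mathsf{Behind}_\infty\}\le\epsilon$.

### B. Overall analysis

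The next lemma uses the exponential martingale of ruin theory [1]. It allows an error $\delta$ at every step, which will be needed in Section V.

*Lemma 3 (Inexact cuts):* Let $0\le\delta<1/e$, $\beta\doteq-\ln(1-1/e+\delta)$ and $0<\epsilon\le\eta<1$. Let $t_0\ge t_1\ge\cdots$ be levels above $f^*$, adapted to a filtration $(\mathcal F_k)$. Suppose that $Z_k\doteq V(t_k)/V(t_{k-1})$ satisfies

$$\mathbb P\{Z_k>\delta+z\mid\mathcal F_{k-1}\}\le(1-z)^{N_k},\qquad0\le z\le1,\tag{5}$$

where

$$N_k\ge\nu_k\doteq\frac{\ln(1/\eta)+k^{-1}\ln(\eta/\epsilon)}{(1-\eta)\beta}.$$

Then, with probability at least $1-\epsilon$, $t_k\le g_k$ for all $k$.

**Proof.** Apply the randomized probability integral transform to each $Z_k$, conditionally on $\mathcal F_{k-1}$. By (5), this yields independent standard exponentials $E_k$ with $Z_k\le\delta+1-e^{-E_k/N_k}$. Put $\Gamma_k=E_1+\dots+E_k$.

Suppose $t_k>g_k$. Since $N_j\ge\nu_k$ for $j\le k$, Lemma 1 and two uses of the arithmetic-geometric mean inequality give

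$$\frac1e<V(t_k)^{1/k}\le\frac1k\sum_{j\le k}Z_j\le\delta+1-e^{-\Gamma_k/(k\nu_k)}.$$

Hence $\Gamma_k>\beta k\nu_k$, which is equivalent to

$$M_k\doteq\eta^ke^{(1-\eta)\Gamma_k}>\eta/\epsilon.$$

Now $\mathbb Ee^{(1-\eta)E_k}=1/\eta$, so $M_k$ is a martingale with $M_0=1\le\eta/\epsilon$. Let $\tau$ be the first time it exceeds $\eta/\epsilon$. Given the past and $\tau\ge k$, the event $\tau=k$ says that $E_k$ exceeds a known positive threshold. The excess is again standard exponential, so

$$\mathbb E[M_k;\tau=k]=\frac\eta\epsilon\cdot\frac1\eta\,\mathbb P\{\tau=k\}.$$

Optional stopping gives $\mathbb P\{\tau<\infty\}\le\epsilon$. □

*Theorem 1 (Behavior of RCP):* Under Assumption 1, let $\epsilon\in(0,1)$ and choose either

$$N_k\ge4+\frac{3L}k\ \ \text{for all }k,\qquad\text{or}\qquad N_k\ge\frac{2.2L}{1-\epsilon}\ \ \text{for all }k.\tag{6}$$

Then, for every problem (1), with probability at least $1-\epsilon$ we have $f_k\le g_k$ for all $k$.

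**Proof.** By (3), the levels $t_k=f_k$ satisfy (5) with $\delta=0$, for which $1/\beta<2.181$. The second choice follows from Lemma 3 with $\eta=\epsilon$. For the first, take $\eta=0.26$ and use $\min\{\epsilon,\eta\}$ as the probability level. Then $\nu_k\le3.98+2.95L/k$. □

For $\epsilon\le1/4$, the second bound in (6) is below $2.2L+1.1$. It therefore improves (2) at every step. Table I compares the bounds.

| $k$ | 1 | 10 | 100 | 10,000 |
|---|---|---|---|---|
| bound (2) | 27 | 28 | 29 | 32 |
| constant bound in (6) | 26 | 26 | 26 | 26 |
| decreasing bound in (6) | 39 | 8 | 5 | 5 |

TABLE I. Sample sizes for $\epsilon=10^{-5}$.

### C. The minimal number of samples

Every step takes at least one point. Let $B(n,K,\epsilon)$ be the minimum of $\sum_{k\le K}(N_k-1)$ over all deterministic sequences for which $\mathbb P\{\mathsf{Behind}_K\}\le\epsilon$ on every problem (1) in $\mathbb R^n$.

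For $\lambda>0$, define

$$A(\lambda)\doteq\int_0^1\ln\Big(1+\frac1{\lambda s}\Big)ds=\ln\Big(1+\frac1\lambda\Big)+\frac{\ln(1+\lambda)}\lambda,$$

$$I(\lambda)\doteq\int_0^1\frac{\ln(1+\lambda s)}s\,ds.$$

The function $A$ is decreasing, with $A(1)>1$ and $A(4)<\ln2$. From now on, $\lambda\in(1,4)$ is the solution of $A(\lambda)=a$, and

$$\kappa_n\doteq1/I(\lambda).$$

The constant $\kappa_n$ increases from about $0.47$ at $n=1$ to a limit of about $0.74$.

*Theorem 2 (Sample complexity of RCP):* Under Assumption 1, for all $n\ge1$ and $\epsilon\le1/e$,

$$B(n,\infty,\epsilon)=2nL+\kappa_nL\ln L+O(n+L).\tag{7}$$

For every finite $K\ge1$, with $K_*\doteq\min\{K,2n^2L\}$,

$$B(n,K,\epsilon)=\sqrt{8K_*L}-\frac{K_*}n+\kappa_nL\ln\min\{K,L\}+O\big(L+\sqrt{K_*}\big).\tag{8}$$

The sequence that attains (7) has three phases. It draws roughly $\kappa_nL/k$ points for $1\ll k\ll L$, then two points per step until about step $2nL$, and then one point forever.

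Two lemmas prepare the upper bound. Let $\phi(u)\doteq-\ln(1-e^{-u})$, which is positive, convex and decreasing. Put $w_1=37$ and $w_j=1/(j-1)$ for $j\ge2$.

*Lemma 4 (Harmonic weights):* If $u_1,\dots,u_k>0$ and $\sum u_j\le ak$, then $\kappa_n\sum_{j\le k}w_j\phi(u_j)\ge1$.

**Proof.** Let $\theta=\lambda/k<4$ and

$$G(w)\doteq\min_{u>0}\{w\phi(u)+\theta u\}=w\ln\Big(1+\frac\theta w\Big)+\theta\ln\Big(1+\frac w\theta\Big).$$

Since $G$ is increasing, $G(w_j)\ge\int_{j-1}^jG(1/x)\,dx$ for $j\ge2$. The same holds for $j=1$, because $e^2(1+\theta)<37$ gives

$$\int_0^1G(1/x)\,dx=I(\theta)+\theta A(\theta)\le\theta\Big(2+\ln\frac{1+\theta}\theta\Big)\le G(37).$$

Therefore

$$\sum_{j\le k}w_j\phi(u_j)\ge\int_0^kG(1/x)\,dx-\lambda a=I(\lambda)+\lambda A(\lambda)-\lambda a=I(\lambda).\qquad\square$$

*Lemma 5 (Two points per step):* Let $\Lambda\ge1$ and $J=\lceil11(\Lambda+4)\rceil$. Define

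$$\bar N_j=\Big\lceil\kappa_n\Lambda w_j+2.2\big(\sqrt{2\Lambda/j}+4\big)\Big\rceil\quad(j\le J),\qquad\bar N_j=2\quad(j>J).$$

With these sample sizes, $\mathbb P\{S_k<ak\text{ for some }k\}\le e^{-\Lambda}$.

**Proof.** By (3), the variables $\bar N_j\phi(\xi_j)$ are independent standard exponentials. Let $\Gamma_k$ be the sum of the first $k$.

Suppose $k\le J$ and $S_k<ak$. By convexity, $\sum_{j\le k}\phi(\xi_j)\ge k\phi(1)\ge k/2.2$. Together with Lemma 4, this yields

$$\Gamma_k\ge\Lambda+\sqrt{2\Lambda k}+4k\ge k+\sqrt{2kx}+x,\qquad x=\Lambda+k.$$

The gamma tail bound $\mathbb P\{\Gamma_k\ge k+\sqrt{2kx}+x\}\le e^{-x}$ of [7, Lemma 1] shows that this has probability at most $e^{-\Lambda-k}$.

For $k>J$, we use $\mathbb Ee^{-\xi_j}=1/(\bar N_j+1)\le1/3$. Markov's inequality gives $\mathbb P\{S_k<k\}\le(e/3)^k$. Since $\ln(3/e)>1/11$ and $e/(3-e)<10$, the sum over all $k$ is at most

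$$e^{-\Lambda}\Big(\frac1{e-1}+10e^{-4}\Big)<e^{-\Lambda}.\qquad\square$$

**Proof of Theorem 2.** Allow $K=\infty$ in the definition of $K_*$, and put $D=\sqrt{8K_*L}-K_*/n$. Thus $D=2nL$ when $K=\infty$. Set

$$\theta=\sqrt{2L/K_*}\ge1/n,\qquad\psi=a\theta-\ln(1+\theta),\qquad W_k=(1+\theta)^ke^{-\theta S_k}.$$

The function $h(x)=\ln(1+x)/x=\int_0^1(1+xs)^{-1}ds$ satisfies $-\frac12\le h'\le0$, and $\psi=\theta(h(1/n)-h(\theta))$. Hence

$$0\le\psi\le\theta(\theta-1/n)/2.\tag{9}$$

In particular $K_*\psi\le L$, and $\psi=0$ if $K>K_*$. The inequality $S_k<ak$ is equivalent to $W_k>e^{-\psi k}$. By (4),

$$\mathbb EW_k=\prod_{j\le k}\ \prod_{i=2}^{N_j}(1+\theta/i)^{-1}.\tag{10}$$

*a) Upper bound:* Take $\Lambda=L+\ln2$ in Lemma 5, and let

$$m=\Big\lceil\frac{\Lambda+K_*\psi}{\ln(1+\theta/2)}\Big\rceil,\qquad m'=\max\{m,J\}.$$

Choose $N_k=\bar N_k$ for $k\le m'$ and $N_k=1$ afterwards. By Lemmas 2 and 5, RCP falls behind by step $m'$ with probability at most $\epsilon/2$.

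From step $m'$ on, $W_k$ is a nonnegative martingale whose mean is at most $(1+\theta/2)^{-m}$. Falling behind at a step $k\le K$ forces $W_k>e^{-\psi K_*}$. By the maximal inequality, this happens after step $m'$ with probability at most

$$e^{\psi K_*}(1+\theta/2)^{-m}\le\epsilon/2.$$

So the sequence is admissible.

Using (9) and $1/\ln(1+x)\le1/x+1/2$, we find

$$m\le\frac{2L}\theta+K_*\theta-\frac{K_*}n+O\Big(L+\frac1\theta\Big)=D+O\Big(L+\frac1\theta\Big),$$

where $1/\theta\le\min\{n,\sqrt{K_*}\}$. Since $J=O(L)$,

$$\sum_{j\le\min\{K,J\}}\bar N_j\le\kappa_nL\ln\min\{K,L\}+O(L).$$

The number of additional points is at most the sum of these two quantities. This proves the upper bounds in (7) and (8).

*b) Lower bound, early steps:* Take any admissible sequence with $B=\sum_{k\le K}(N_k-1)<\infty$, and run it on a cone.

Fix $k\le K$ and let $u_j=\ln(1+\frac k{\lambda j})$. Comparison with the integral defining $A$ gives $\sum_{j\le k}u_j<ak$. So RCP falls behind if $\xi_j\le u_j$ for all $j\le k$. By (3), admissibility requires

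$$\sum_{j\le k}N_j\ln(1+\lambda j/k)\ge L.\tag{11}$$

We average these constraints as in the classical proof of Carleman's inequality [6]. Let $q=\min\{K,\lfloor L\rfloor\}$. Because $\ln(1+\lambda s)/s$ is decreasing,

$$\sum_{k=j}^q\frac{\ln(1+\lambda j/k)}{k+1}\le\int_{j/(q+1)}^1\frac{\ln(1+\lambda s)}s\,ds\le\Big(1-\frac j{q+1}\Big)I(\lambda).$$

Divide (11) by $k+1$ and sum over $k\le q$. With $H_N=\sum_{i\le N}1/i$, we obtain

$$\sum_{j\le q}\Big(1-\frac j{q+1}\Big)N_j\ge\kappa_nL(H_{q+1}-1).\tag{12}$$

Now put $\mu=\sum_{j\le K}(H_{N_j}-1)$. Every term of

$$B-2\mu=\sum_{j\le K}\big[N_j-1-2(H_{N_j}-1)\big]$$

is nonnegative. For $j\le q$, apply $H_N-1\le\ln N\le sN-1-\ln s$ with $s=j/(2q+2)$. The $j$th term is then at least

$$\Big(1-\frac j{q+1}\Big)N_j-2\ln\frac{2q+2}j.$$

Also, $\sum_{j\le q}\ln\frac{2q+2}j\le q\ln(4e)$. Hence (12) gives

$$B\ge2\mu+\kappa_nL\ln\min\{K,L\}-O(L).\tag{13}$$

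It remains to bound $\mu$ from below.

*c) Lower bound, infinite horizon:* Here $\theta=1/n$ and $\psi=0$. The first step at which RCP is behind is $\tau=\inf\{k:W_k>1\}$. By (10), $\mathbb EW_k\ge e^{-\mu/n}$. Up to and including time $\tau$, we have $W_k\le1+1/n$.

The martingale $W_k/\mathbb EW_k$, stopped at $\tau$, is therefore bounded by $e^{(\mu+1)/n}$. It tends to zero on $\{\tau=\infty\}$, since (4) gives $\liminf S_k/k\ge1>a$ almost surely. By bounded convergence,

$$1\le e^{(\mu+1)/n}\,\mathbb P\{\tau<\infty\}\le e^{(\mu+1)/n-L}.$$

Thus $\mu\ge nL-1$, and (13) proves (7).

*d) Lower bound, finite horizon:* Let $k=\lfloor K_*\rfloor$. By (4), $S_k=\Gamma_k+S'$, where $\Gamma_k=\sum_{j\le k}E_{j1}$. The remainder $S'$ is independent of $\Gamma_k$, with mean at most $\mu$ and variance at most $k$. Cantelli's inequality gives $\mathbb P\{S'\le\mu+\sqrt k\}\ge1/2$.

Put $y=\frac k{2n}+\mu+2\sqrt k$. Since $a\ge1-\frac1{2n}$, admissibility implies

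$$\mathbb P\{\Gamma_k<k-y+\sqrt k\}\le2\epsilon.\tag{14}$$

Suppose $y<k$. On $(k-y,\,k-y+\sqrt k)\subset(0,k)$, the density of $\Gamma_k$ is at least

$$\frac{(k-y)^ke^{-(k-y)}}{k!}\ge\frac1{e\sqrt k}\exp\Big(-\frac{y^2}{2(k-y)}\Big).$$

Here we used $k!\le e\sqrt k\,(k/e)^k$ and $-\ln(1-z)-z\le\frac{z^2}{2(1-z)}$. So (14) yields

$$y^2\ge2(k-y)L',\qquad L'=\max\{L-2,0\}.$$

This inequality is trivial when $y\ge k$. In both cases $(y+L')^2\ge2kL'$, and hence $y\ge\sqrt{2kL}-2\sqrt k-L$. It follows that

$$2\mu\ge\sqrt{8kL}-k/n-8\sqrt k-2L\ge D-O\big(L+\sqrt{K_*}\big).$$

Together with (13), this proves (8). □

## V. A HIT-AND-RUN IMPLEMENTATION

Lemma 3 tolerates a fixed sampling error at every step, however long the run and however small $\epsilon$. To use it, we need a sampler that remains accurate after any history, including one in which earlier rounding has failed. In this section $n\ge2$, and Assumption 1 is replaced by the following one.

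*Assumption 2 (Boundary oracle):* A full-dimensional simplex $\Delta_0\subset\mathcal X$ is given. For any line through a point of $\mathcal X$, an oracle returns the endpoints of its intersection with $\mathcal X$.

### A. Hit-and-Run with an inscribed simplex

An H&R step chooses a uniform direction and moves to a uniform point on the corresponding chord through the current point. We use a result of Lovász and Vempala [10].

*Lemma 6 (Mixing of H&R):* Let a convex body contain a ball of radius $r$ and lie in a ball of radius $R$. Start H&R at the center of the inner ball. After $O\big(n^3(R/r)^2\ln(30R/r)\big)$ steps, its law is within total variation distance $1/30$ of the uniform law.

We also need an elementary bound. If an affine function has a range of length $\omega>0$ on a convex body, then under the uniform law

$$\text{its density is at most }n/\omega.\tag{15}$$

Indeed, the body contains the two cones that join any level section to a minimizer and a maximizer of the function.

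For a simplex $\Delta$ with barycentric coordinates $b_0,\dots,b_n$, let

$$Q(\Delta)\doteq\{x:|b_i(x)|\le10n\text{ for all }i\}.$$

For $\Delta\subset\mathcal X(t)$, a *walk* consists of $T$ steps of H&R in $\mathcal X(t)\cap Q(\Delta)$, started at the barycenter of $\Delta$. It uses the Euclidean metric of the barycentric coordinates, and each step needs one oracle call.

In this metric, Lemma 6 always applies with $r=1/\sqrt{n(n+1)}$ and $R=10n\sqrt{n+1}$. Fix $T=O(n^8\ln n)$ accordingly, and set

$$\sigma=n\log_2(20n^2),\qquad\ell=\lceil\log_2(30(\sigma+2))\rceil.$$

Replacing the $i$th vertex of $\Delta$ by $y$ multiplies its volume by $|b_i(y)|$. Rounding a body by such exchanges is an idea of Lenstra [9]. Here the exchanges are found by walks, and a counter decides when to stop.

**Algorithm 2** Sampler

**Input:** a level $t$ and a simplex $\Delta\subset\mathcal X(t)$
**Output:** a point of $\mathcal X(t)$ and the updated $\Delta$

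1. $C\Leftarrow1$.
2. (Trial.) Run $\ell$ independent walks. If some endpoint $y$ has $|b_i(y)|\ge2$ for some $i$, replace the $i$th vertex by $y$ and set $C\Leftarrow C+1$. Otherwise the trial fails, and $C\Leftarrow C-1$.
3. If $C>0$, go to 2.
4. Return the endpoint of one new walk.

The algorithm always stops, since each exchange at least doubles the volume of $\Delta$.

*Lemma 7 (Accuracy of the sampler):* For every input, the law of the returned point is within total variation distance $2/30$ of the uniform law on $\mathcal X(t)$.

**Proof.** Call $\Delta$ *good* if $\mathcal X(t)\subset Q(\Delta)$. By Lemma 6, it suffices to show that the final simplex is good with probability at least $29/30$.

If $\Delta$ is not good, then some $|b_i|$ takes both values $0$ and $10n$ on $\mathcal X(t)\cap Q(\Delta)$. By (15), a walk ends with $|b_i|<2$ with probability at most $0.4+1/30<1/2$. The trial thus fails with conditional probability at most $\pi=2^{-\ell}$.

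Until a good simplex appears, $C$ therefore dominates a simple random walk with downward probability $\pi$. By the gambler's ruin formula, it reaches zero during that period with probability at most $\pi/(1-\pi)\le2\pi$.

When a good simplex $\Delta$ appears,

$$\operatorname{vol}\mathcal X(t)\le\operatorname{vol}Q(\Delta)\le n!\,(20n)^n\operatorname{vol}\Delta\le2^\sigma\operatorname{vol}\Delta.$$

So at most $\sigma$ further simplices occur. The algorithm can stop at one that is not good only if the first trial with that simplex fails. This has total probability at most $\sigma\pi$. Finally, $(\sigma+2)\pi\le1/30$. □

### B. Probabilistic analysis of the implementation

Each cut is placed at or slightly above the best point, so that a simplex is always available in the new body.

**Algorithm 3** RCP with H&R

**Input:** $\mathcal X$, $\Delta_0$, $\epsilon$

1. $k\Leftarrow1$, $\Delta\Leftarrow\Delta_0$.
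2. Call Algorithm 2 on $\mathcal X(t_{k-1})$ a total of $N_k=\lceil6+5L/k\rceil$ times, updating $\Delta$. Let $x_k$ be the best returned point.
3. $\Delta\Leftarrow x_k+\frac1{30n}(\Delta-x_k)$.
4. $t_k\Leftarrow\max\{c^\top x:x\in\Delta\cup\{x_k\}\}$.
5. $k\Leftarrow k+1$; go to 2.

The value $t_0$ need not be known, since $\mathcal X(t_0)=\mathcal X$.

*Theorem 3 (Behavior of RCP with H&R):* Let $n\ge2$ and $\epsilon\in(0,1)$. Under Assumption 2, with probability at least $1-\epsilon$, Algorithm 3 satisfies $c^\top x_k\le g_k$ for all $k$. In every run and for every $k$, the first $k$ steps use

$$O\Big(n^8\ln^2n\,\Big[kn\ln n+\ln\frac{\operatorname{vol}\mathcal X}{\operatorname{vol}\Delta_0}+L\ln(2+L)\Big]\Big)$$

oracle calls.

**Proof.** By convexity, lines 3 and 4 give $\Delta\subset\mathcal X(t_k)$ and $f^*<t_k\le t_{k-1}$. They also give

$$0\le t_k-c^\top x_k\le\frac{t_{k-1}-f^*}{30n}.$$

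Hence (15) implies

$$\frac{V(t_k)}{V(t_{k-1})}\le\frac{V(c^\top x_k)}{V(t_{k-1})}+\frac1{30}.$$

By Lemma 7, each returned point $y$ satisfies $V(c^\top y)/V(t_{k-1})>z+2/30$ with probability at most $1-z$, conditionally on all earlier calls. So (5) holds with $\delta=0.1$.

Apply Lemma 3 with $\eta=0.26$ and probability level $\min\{\epsilon,\eta\}$. Here $\beta>0.311$, so $\nu_k\le6+5L/k$. This proves the first claim.

The volume of $\Delta$ never exceeds that of $\mathcal X$. It is divided by $(30n)^n$ once per step and at least doubled by each exchange. The first $k$ steps therefore contain at most

$$\log_2\frac{\operatorname{vol}\mathcal X}{\operatorname{vol}\Delta_0}+kn\log_2(30n)$$

exchanges. A call of Algorithm 2 with $s$ exchanges makes $(2s+1)\ell+1$ walks. The number of calls is at most $7k+5L(1+\ln k)$, which is $O(k+L\ln(2+L))$ because $L\ln k\le k+L\ln L$. The cost bound follows from $\ell T=O(n^8\ln^2n)$. □

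*Remark 1 (Complexity):* The power of $n$ in Theorem 3 is large. Other algorithms solve (1) with $n^2$ membership queries, up to logarithmic factors [8]. Theorem 3 shows that the comparison of RCP with DCG holds without exact sampling or any roundness assumption, and that $\epsilon$ enters the cost only through a term independent of $k$.

## VI. CONCLUSIONS

To stay ahead of the center-of-gravity method with high probability, the randomized cutting plane method needs one uniform point per step and finitely many additional points in total. Theorem 2 determines this additional number, with sharp leading constants, for $\epsilon\le1/e$ and sample sizes fixed in advance. The same comparison holds for a Hit-and-Run variant whose walk length depends only on the dimension. How much can be saved by choosing the sample sizes from the observed values remains open.
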